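# Convergence Bounds for ε-Scaling in Semi-discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

### Abstract

We study Sinkhorn's algorithm with ε-scaling, run with one iteration for each value of a geometrically decreasing regularization. The cost is quadratic, the source has a positive α-Hölder density on a convex body, and the target has $N$ atoms. We prove that $K$ iterations solve the unregularized dual problem up to an error of order $\log^2 N\,(\log K/K)^{1+\theta}$, for some $\theta>0$. Once the diameters are normalized, neither $\theta$ nor the constant depends on the dimension or on the positions and weights of the atoms. In contrast, any fixed regularization leaves a worst-case error of order at least $1/K$. No schedule beats $K^{-1-\alpha}$ in the worst case, and $\theta$ can be taken arbitrarily close to $\alpha$ when the source is close enough to log-concave. The main step is a bound on the derivative of the entropic potentials with respect to ε. It also shows that, for such sources and every compactly supported target, the potentials converge in $\mathrm L^2$ at the rate $\varepsilon^{(1+\theta)/2}$.

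## 1 INTRODUCTION

Given probability measures $\rho,\mu$ on compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ and $\varepsilon\ge0$, consider the problem

$$\min_{\pi\in\Pi(\rho,\mu)}\int|x-y|^2\,\mathrm d\pi(x,y)+\varepsilon\,\mathrm{KL}(\pi|\rho\otimes\mu).\tag{$\mathrm P_\varepsilon$}$$

Its value at $\varepsilon=0$ is $\mathrm W_2^2(\rho,\mu)$. For $\varepsilon>0$ it can be solved by Sinkhorn's algorithm (Cuturi, 2013), which slows down as ε decreases. The usual remedy is *ε-scaling*: one lowers ε during the iterations and keeps the current potential as a warm start (Kosowsky & Yuille, 1994; Schmitzer, 2019; Feydy, 2020). This device is known to improve the complexity of the auction algorithm (Bertsekas & Eckstein, 1988). How much does it gain for Sinkhorn's algorithm?

For finite marginals and general costs, Chen et al. (2022) obtain a logarithmic dependence on the accuracy, at the price of factors polynomial in the size of the instance. Chizat (2024) characterizes the concave schedules for which an annealed scheme converges. Lipinski and Buze (2026) prove an error $O(K^{-1/2})$ after $K$ iterations of the scheme that keeps the potentials. Up to logarithms, a well-chosen fixed ε achieves that order too (Dvurechensky et al., 2018). When the source has a density, the algorithm at fixed ε contracts by a factor $1-\Theta(\varepsilon)$ in favorable cases (Chizat, Delalande & Vaškevičius, 2024), which leads to an error $1/K$ up to logarithms. Chizat (2024) observes numerically that annealing helps more for geometric costs, and notes that his theory does not see this.

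Delalande (2022) proposed to approach the question through the regularity of the dual solution $\psi^\varepsilon$ as a function of ε. For an α-Hölder source and a target with $N$ atoms, he refined a result of Altschuler, Niles-Weed and Stromme (2022) into the bound $\|\dot\psi^\varepsilon\|\le C\varepsilon^{\alpha'}$ for all $\alpha'<\alpha$. Two things separate this bound from a complexity result. First, $C$ grows polynomially with $N$, with the inverse of the smallest weight, and with the inverse separation of the atoms. Second, the bound concerns exact solutions, which the algorithm never reaches.

We address both points under the same assumptions on the source. Delalande's strong convexity estimate alone bounds $\dot\psi^\varepsilon$ by $\varepsilon^{-1/2}\log N$ in $\mathrm L^2(\mu)$, and this exponent corresponds exactly to the error $1/K$. Better rates for the potentials are known when the optimal map is regular (see e.g. González-Sanz, Mordant & Sheng, 2026), which excludes discrete targets. We show that Hölder continuity of the source improves the exponent for *all* targets. We then show that any such improvement makes ε-scaling beat $1/K$ by a power of $K$. We know of no earlier result that gives such a gain with only a logarithmic dependence on $N$.

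Section 2 states the results. Section 3 reduces the bounds on the potentials to a linear estimate, which is proven in Sections 4 and 5. Section 6 analyzes ε-scaling and Section 7 proves the lower bounds.

## 2 CONVERGENCE BOUNDS FOR ε-SCALING

### 2.1 Semi-discrete Entropic Optimal Transport

Let $\mathcal Y=\{y_1,\dots,y_N\}$ and $\mu=\sum_i\mu_i\delta_{y_i}$ with all $\mu_i>0$. For $\psi\in\mathbb R^N$ and $\varepsilon>0$, set

$$\psi^{c,\varepsilon}(x)=\varepsilon\log\sum_ie^{(\langle x|y_i\rangle-\psi_i)/\varepsilon},\qquad \pi_{x,i}=e^{(\langle x|y_i\rangle-\psi_i-\psi^{c,\varepsilon}(x))/\varepsilon},\qquad \nu_i^\varepsilon(\psi)=\int\pi_{x,i}\,\mathrm d\rho(x),$$

and let $\psi^{c,0}(x)=\max_i\langle x|y_i\rangle-\psi_i$. Problem $(\mathrm P_{2\varepsilon})$ is equivalent to maximizing $\int\langle x|y\rangle\mathrm d\pi+\varepsilon H(\pi)$ over $\Pi(\rho,\mu)$, where $H(\pi)\in[0,\log N]$ is the conditional entropy of $y$ given $x$. By duality, this maximum equals

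$$\mathcal T^\varepsilon(\mu)=\min_{\psi\in\mathbb R^N}\mathcal F^\varepsilon(\psi),\qquad\mathcal F^\varepsilon(\psi)=\int\psi^{c,\varepsilon}\,\mathrm d\rho+\langle\psi|\mu\rangle.\tag{$\mathrm D_\varepsilon$}$$

We measure errors by the *gap* $\mathcal G^\varepsilon(\psi)=\mathcal F^\varepsilon(\psi)-\mathcal T^\varepsilon(\mu)$. In particular, $\mathcal F^0(\psi)$ determines $\mathrm W_2^2(\rho,\mu)$ up to $2\mathcal G^0(\psi)$.

For $\varepsilon>0$, let $\psi^\varepsilon$ be the minimizer with zero sum, and let $\phi^\varepsilon=(\psi^\varepsilon)^{c,\varepsilon}$. By the implicit function theorem, these depend smoothly on ε, on the weights and on the atoms. A dot denotes the derivative in ε.

**Assumption 1.** The set $\mathcal X$ is a convex body of diameter $1$, and $\operatorname{diam}\mathcal Y\le1$. The source has a density $\rho=e^{-U-\zeta}$ on $\mathcal X$, where $U$ is convex and continuous and, for some $\alpha\in(0,1]$ and $\beta>0$,

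$$|\zeta(x)-\zeta(x')|\le\beta|x-x'|^\alpha\quad\text{for all }x,x'\in\mathcal X.$$

The conditions on the diameters are a choice of units. Every positive α-Hölder density on $\mathcal X$ satisfies the assumption with $U=0$. The parameter β measures the distance from ρ to log-concavity.

We call an exponent θ *admissible* in either of two cases:

1. $0<\theta<\alpha$ and
$$(20\beta+8\sqrt\beta)\,e^{4\beta}\sum_{n\ge1}\big(2^{\theta n}+2^{-\theta n}-2\big)2^{-\alpha n}\le1;\tag{1}$$
2. $\theta=\alpha=1$ and $\beta\le1/50$.

The series in (1) is finite and tends to $0$ with θ. Hence **an admissible $\theta>0$ always exists**, and any given $\theta<\alpha$ is admissible when β is small enough.

**Notation.** We set $L=2+\log N$ and $D=d\,\max\rho/\min\rho$. The symbol $\lesssim$ hides constants that depend only on $\alpha,\beta,\theta$. The same holds for the positive constants $c$ and $C$.

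### 2.2 Non-asymptotic Behavior of Potentials

**Theorem 2.1.** *Under Assumption 1, for any admissible θ and any $\varepsilon\in(0,1]$,*

$$\mathrm{Var}_\mu(\dot\psi^\varepsilon)\lesssim L^2\,\varepsilon^{\theta-1},\qquad\mathrm{Var}_\rho(\dot\phi^\varepsilon)\lesssim\min(L^2,D)\,\varepsilon^{\theta-1}.$$

The bound with $D$ does not involve the target, so it passes to general measures. For a compactly supported μ, let $\phi_\mu^\varepsilon$ be the source potential of $(\mathrm P_{2\varepsilon})$: the optimal plan has density $\exp((\langle x|y\rangle-\phi_\mu^\varepsilon(x)-\tilde\psi(y))/\varepsilon)$ with respect to $\rho\otimes\mu$, for some $\tilde\psi$. Let $\phi^0_\mu$ be the Brenier potential.

**Corollary 2.2.** *Let ρ satisfy Assumption 1 and let θ be admissible. Let $\mu,\mu'$ be arbitrary probability measures on a common compact set of diameter at most $1$. Then for $\varepsilon\in(0,1]$,*

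$$\mathrm{Var}_\rho(\phi_\mu^\varepsilon-\phi_\mu^0)\lesssim D\,\varepsilon^{1+\theta},\qquad\mathrm{Var}_\rho(\phi^0_\mu-\phi^0_{\mu'})\lesssim D\,\mathrm W_2(\mu,\mu')^{1+\theta}.$$

**Remark 2.1** (Comparison). For a fixed target and $\varepsilon\to0$, the bound of Delalande (2022) is stronger than Theorem 2.1. The point of Theorem 2.1 is its uniformity in the target. For densities that are only bounded above and below, Delalande and Mérigot (2023) bound the second variance in Corollary 2.2 by a multiple of $\mathrm W_1$, which gives the exponent $1$ in terms of $\mathrm W_2$.

### 2.3 Non-asymptotic Behavior of ε-Scaling

One Sinkhorn iteration at regularization ε is the map

$$\mathcal S^\varepsilon(\psi)_i=\psi_i+\varepsilon\log\frac{\nu_i^\varepsilon(\psi)}{\mu_i}=\varepsilon\log\int e^{(\langle x|y_i\rangle-\psi^{c,\varepsilon}(x))/\varepsilon}\,\mathrm d\rho(x)-\varepsilon\log\mu_i.\tag{2}$$

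A *schedule* is a sequence $(\varepsilon_t)_{t\ge0}$ of positive numbers. It defines the iterates $\psi^{(t+1)}=\mathcal S^{\varepsilon_t}(\psi^{(t)})$. Geometric schedules are the ones found in the usual libraries (see Chizat, 2024).

**Theorem 2.3.** *Under Assumption 1, let θ be admissible. Let $\eta\in(0,1/2]$ and $\varepsilon_t=(1-\eta)^t$. For any $\psi^{(0)}$ and any $K\ge2\eta^{-1}\log(1/\eta)$,*

$$\mathcal G^0(\psi^{(K)})\lesssim L^2\,\eta^{1+\theta}.$$

*In particular, for $K\ge9$ the choice $\eta=2\log K/K$ gives*

$$\mathcal G^0(\psi^{(K)})\lesssim L^2\Big(\frac{\log K}{K}\Big)^{1+\theta}.$$

The lower bounds are stated for the usual initialization $\psi^{(0)}_i=|y_i|^2/2$, whose Laguerre cells are the Voronoi cells.

**Theorem 2.4.** *Let $K\ge1$.*

*(a) Let $\rho(x)=\frac12+x$ on $[0,1]$, which is log-concave. There is a uniform measure μ on $O(\sqrt K)$ points of $[0,1]$ such that every constant schedule gives $\mathcal G^0(\psi^{(K)})\ge c/K$.*

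*(b) Let $\alpha\in[0,1]$ and $\beta>0$. In dimension $2$, there are a source as in Assumption 1 with constant $U$, and a uniform measure μ on $O(\sqrt K)$ points, such that every schedule gives $\mathcal G^0(\psi^{(K)})\ge c\,K^{-1-\alpha}$.*

*The constant $c$ is absolute in (a) and depends only on $\alpha,\beta$ in (b). For $\alpha=0$, the condition on ζ means that its oscillation is at most β.*

**Remark 2.2** (Tightness). By (a), ε-scaling improves the worst-case rate by a power of $K$ for every $\alpha>0$ and every β. By (b), the exponent in Theorem 2.3 is optimal when $\alpha=1$ and $\beta\le1/50$, and it tends to the optimal one as $\beta\to0$ for every α. In the first case, accuracy δ takes $\delta^{-1/2}$ iterations instead of $\delta^{-1}$, up to logarithms.

The instance in (b) does not depend on the schedule, so the bound also covers adaptive schedules. Thus ε-scaling alone cannot reach accuracy δ in a number of iterations polylogarithmic in $N$ and $1/\delta$. For densities that are merely bounded above and below ($\alpha=0$), it cannot beat $1/K$. Finally, (b) and the proof of Theorem 2.3 show that the first bound of Theorem 2.1 is false for $\theta>\alpha$.

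**Remark 2.3** (Limitations). For large β, the exponent given by (1) is small, and we do not know the optimal one. The upper bound concerns gradual cooling. It does not cover schedules that halve ε and then repeat the same value many times. Integrals against ρ are assumed to be computed exactly.

## 3 A GOVERNING ODE

Translating $\mathcal X$ or $\mathcal Y$ does not affect the statements, so we assume $0\in\mathcal X$ and $0\in\operatorname{conv}\mathcal Y$. Fix $\varepsilon\in(0,1]$ and $\psi\in\mathbb R^N$, and write $\phi=\psi^{c,\varepsilon}$ and $\nu=\nu^\varepsilon(\psi)$. In Sections 3 to 5 the atoms need not be distinct.

We work with functions $F(x,i)$ that are Lipschitz in $x$. Vectors $w\in\mathbb R^N$ are functions of $i$ alone. We write $\overline F(x)=\sum_i\pi_{x,i}F(x,i)$ for the mean under $\pi_x$, and $\mathrm{Var}_x,\mathrm{Cov}_x$ for the variance and covariance under $\pi_x$. Let $\Sigma_x$ be the covariance matrix of $y_i$ under $\pi_x$. Since $\nabla\log\pi_{x,i}=(y_i-\overline y)/\varepsilon$, we have

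$$\nabla\overline F=\frac1\varepsilon\mathrm{Cov}_x(F,y)+\overline{\nabla F},\qquad\nabla^2\phi=\frac{\Sigma_x}\varepsilon,\qquad-\nabla^2\log\pi_{x,i}=\frac{\Sigma_x}{\varepsilon^2}.\tag{3}$$

At $\psi=\psi^\varepsilon$ we have $\varepsilon\,\partial_\varepsilon\log\pi_{x,i}=-(\dot\psi_i^\varepsilon+\dot\phi^\varepsilon(x)+\log\pi_{x,i})$. Differentiating the constraints $\sum_i\pi_{x,i}=1$ and $\nu=\mu$ gives Delalande's ODE in weak form:

$$\dot\phi^\varepsilon=-\overline{(\dot\psi^\varepsilon+\log\pi)},\qquad\int\mathrm{Cov}_x(\dot\psi^\varepsilon+\log\pi,\,w)\,\mathrm d\rho=0\quad\text{for all }w\in\mathbb R^N.\tag{4}$$

Delalande bounds the two terms of this equation separately. We instead bound its solution directly, using only the size of $\log\pi$ and the cancellation $\overline{\nabla\log\pi}=\sum_i\nabla\pi_{x,i}=0$. Set

$$\|F\|_*^2=\int\Big(\overline{F^2}+\big|\overline{\nabla F}\big|^2\Big)\mathrm d\rho.$$

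**Theorem 3.1.** *Under Assumption 1, let θ be admissible. Suppose that $v\in\mathbb R^N$ satisfies $\int\mathrm{Cov}_x(v+F,w)\,\mathrm d\rho=0$ for all $w\in\mathbb R^N$. Then*

$$\mathrm{Var}_\nu(v)+\mathrm{Var}_\rho\big(\overline{v+F}\big)\lesssim\varepsilon^{\theta-1}\|F\|_*^2.$$

This is proven in Section 5. We first derive its consequences.

*Proof of Theorem 2.1.* Under any probability vector $p$, the event $-\log p_i>\log N+s$ has probability at most $e^{-s}$. Therefore

$$\sum_ip_i\log^2p_i\le\log^2N+2\log N+2\le L^2.\tag{5}$$

So $\|\log\pi\|_*\le L$. Theorem 3.1 applied to (4) gives both bounds with $L^2$.

For the bound with $D$, we use that any log-concave probability density $f$ on $\mathbb R^d$ satisfies $\mathrm{Var}_f(\log f)\le d$ (Fradelizi, Madiman & Wang, 2016). By (3), this applies to the density proportional to $\pi_{\cdot,i}\mathbb 1_{\mathcal X}$. Hence there are numbers $a_i$ with

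$$\int_{\mathcal X}(\log\pi_{x,i}-a_i)^2\pi_{x,i}\,\mathrm dx\le d\int_{\mathcal X}\pi_{x,i}\,\mathrm dx.$$

Summing over $i$, we see that $F=\log\pi-a$ satisfies $\|F\|_*^2\le d\,|\mathcal X|\max\rho\le D$. Apply Theorem 3.1 to this $F$ and to $v=\dot\psi^\varepsilon+a$. ∎

*Proof of Corollary 2.2.* Suppose first that the targets are finitely supported. As $\varepsilon\to0$, the function $\phi^\varepsilon_\mu$ converges uniformly to $\phi^0_\mu$ modulo constants. Integrating the square root of the second bound of Theorem 2.1 gives the first inequality.

For the second, let $\sum_im_i\delta_{(y_i,y_i')}$ be an optimal coupling of μ and $\mu'$, and let $z_i=y_i'-y_i$. Keep $\varepsilon>0$ fixed and consider the targets $\sum_im_i\delta_{y_i+sz_i}$ for $s\in[0,1]$. Differentiating the constraints in $s$, as for (4), shows that $v=\partial_s\psi$ and $F(x,i)=-\langle x|z_i\rangle$ satisfy the hypothesis of Theorem 3.1, and that $\partial_s\phi=-\overline{v+F}$. Moreover $\|F\|_*^2\le2\mathrm W_2(\mu,\mu')^2$. Hence

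$$\mathrm{Var}_\rho(\phi^\varepsilon_\mu-\phi^\varepsilon_{\mu'})\lesssim\varepsilon^{\theta-1}\mathrm W_2(\mu,\mu')^2.$$

Combine this with the first inequality and take $\varepsilon=\mathrm W_2(\mu,\mu')\le1$.

For general targets, approximate weakly by finitely supported measures on the same compact set. For each $\varepsilon\ge0$, the potentials are equi-Lipschitz and unique up to constants. They therefore converge uniformly modulo constants, and the inequalities pass to the limit. ∎

## 4 A SECOND-ORDER ESTIMATE

We compare ρ with the strongly log-concave probability measure

$$\gamma\propto e^{-U(x)-\beta|x|^2/2}\,\mathbb 1_{\mathcal X}(x)\,\mathrm dx,\qquad\omega=\frac{\mathrm d\rho}{\mathrm d\gamma}.$$

The α-Hölder seminorm of $\log\omega$ is at most $2\beta$, and ω takes the value $1$ somewhere. With $b=2\beta e^{2\beta}$, it follows that

$$e^{-2\beta}\le\omega\le e^{2\beta},\qquad|\omega-1|\le b,\qquad|\omega(x)-\omega(x')|\le b|x-x'|^\alpha.\tag{6}$$

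We use the inequality of Brascamp and Lieb (1976) in the following form. Let $V$ be $\mathcal C^2$ with $\nabla^2V>0$, and let $\varrho\propto e^{-V-U}\mathbb 1_{\mathcal X}$ be a probability measure. Then every Lipschitz function $f$ satisfies

$$\mathrm{Var}_\varrho(f)\le\int\langle\nabla f|(\nabla^2V)^{-1}\nabla f\rangle\,\mathrm d\varrho.\tag{7}$$

The extra convex term $U$ and the domain $\mathcal X$ are allowed by the usual approximation argument.

The first lemma is the strong convexity estimate of Delalande (2022, Theorem 3.2). We include a proof because we need a constant that does not depend on $U$.

**Lemma 4.1.** *Let $\kappa=1+e^{1+2\beta}$. Let $\varrho$ be ρ or γ, and let $m_i=\int\pi_{x,i}\,\mathrm d\varrho$. For all $w\in\mathbb R^N$,*

$$\mathrm{Var}_m(w)\le\frac\kappa\varepsilon\int\mathrm{Var}_x(w)\,\mathrm d\varrho.$$

*Proof.* Let $\tilde\gamma\propto e^{-\phi}\gamma$. By (3), $\langle\nabla\overline w|h\rangle^2\le\varepsilon^{-1}\mathrm{Var}_x(w)\langle h|\nabla^2\phi\,h\rangle$ for every $h\in\mathbb R^d$. So (7) with $V=\phi+\beta|x|^2/2$ gives

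$$\mathrm{Var}_{\tilde\gamma}(\overline w)\le\varepsilon^{-1}\int\mathrm{Var}_x(w)\,\mathrm d\tilde\gamma.$$

Since $|\nabla\phi|\le1$, the oscillation of $\log(\mathrm d\varrho/\mathrm d\tilde\gamma)$ is at most $1+2\beta$. The same inequality thus holds for $\varrho$, with an extra factor $e^{1+2\beta}$. Conclude with $\mathrm{Var}_m(w)=\mathrm{Var}_\varrho(\overline w)+\int\mathrm{Var}_x(w)\,\mathrm d\varrho$. ∎

Now let $X\sim\gamma$, and let $I$ have law $\pi_X$ given $X$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $\mathrm L^2$ norm and inner product on this probability space. Define operators on $\mathbb R^N$ by

$$(Pw)_i=\mathbb E[\overline w(X)\mid I=i],\qquad A=\mathrm{Id}-P.$$

Then $(w,Pw)=\|\overline w\|^2$ and $(w,Aw)=\int\mathrm{Var}_x(w)\,\mathrm d\gamma$. The operator $A$ is self-adjoint. By Lemma 4.1, its kernel consists of the constants and its other eigenvalues lie in $[\varepsilon/\kappa,1]$.

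Cauchy–Schwarz bounds $\int\mathrm{Cov}_x(F,w)\,\mathrm d\gamma$ by $\|F\|\,\|A^{1/2}w\|$. The next proposition replaces $A^{1/2}$ by $A$.

**Proposition 4.2.** *For all $F$ and all $w\in\mathbb R^N$,*

$$\Big|\int\mathrm{Cov}_x(F,w)\,\mathrm d\gamma\Big|\le\Big(2\|F\|+\beta^{-1/2}\big\|\overline{\nabla F}\big\|\Big)\,\|Aw\|.$$

*Proof.* Consider the quadratic form

$$Q(F)=\int\mathrm{Var}_x(F)\,\mathrm d\gamma+\beta^{-1}\big\|\overline{\nabla F}\big\|^2-\mathbb E\,\mathrm{Var}(\overline F(X)\mid I).$$

We first show that $Q\ge0$. Given $I=i$, the law of $X$ has the form required in (7), with $\nabla^2V=M_x:=\Sigma_x/\varepsilon^2+\beta\,\mathrm{Id}$. This matrix does not depend on $i$. By (3) and Cauchy–Schwarz, for every $h\in\mathbb R^d$,

$$\langle\nabla\overline F|h\rangle^2\le\Big(\mathrm{Var}_x(F)+\beta^{-1}\big|\overline{\nabla F}\big|^2\Big)\langle h|M_xh\rangle.$$

The first factor on the right therefore bounds $\langle\nabla\overline F|M_x^{-1}\nabla\overline F\rangle$. Applying (7) for each $i$ and averaging over $I$ gives $Q(F)\ge0$.

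For a vector $w$, we have $\mathbb E\,\mathrm{Var}(\overline w\mid I)=(w,Pw)-\|Pw\|^2$. Hence

$$Q(w)=\|w\|^2-2(w,Pw)+\|Pw\|^2=\|Aw\|^2.$$

Moreover $\mathbb E\,\mathrm{Cov}(\overline F,\overline w\mid I)=(\overline F,w)-(\overline F,Pw)=(\overline F,Aw)$. So the bilinear form of $Q$ satisfies

$$Q(F,w)=\int\mathrm{Cov}_x(F,w)\,\mathrm d\gamma-(\overline F,Aw).$$

Since $Q\ge0$, we have $|Q(F,w)|\le Q(F)^{1/2}\|Aw\|$. It remains to use $Q(F)^{1/2}\le\|F\|+\beta^{-1/2}\|\overline{\nabla F}\|$ and $\|\overline F\|\le\|F\|$. ∎

**Remark 4.1** (Origin). The Brascamp–Lieb inequality was applied to the conditional laws of entropic plans by Chewi and Pooladian (2023). Here we use its *deficit* $Q$, which plays the role that the Bochner–Reilly formula plays in elliptic $H^2$ estimates.

## 5 PASSING TO HÖLDER SOURCES

We now prove Theorem 3.1. We show that the weight ω couples distant parts of the spectrum of $A$ only weakly. We then transfer this decay to the solution by a weighted test function. This last step is the classical argument for inverses of matrices with off-diagonal decay (Combes & Thomas, 1973; see also Jaffard, 1990).

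For a bounded function $g$ on $\mathcal X$, set

$$\mathcal E_g(F,w)=\int g(x)\,\mathrm{Cov}_x(F,w)\,\mathrm d\gamma(x),\qquad[w]=\mathcal E_1(w,w)^{1/2}=(w,Aw)^{1/2}.$$

The hypothesis of Theorem 3.1 reads $\mathcal E_\omega(v,w)=-\mathcal E_\omega(F,w)$ for all $w$. Subtracting a constant, we may assume that $v$ is orthogonal to the constants. By (6), it suffices to prove

$$\|v\|^2\lesssim\varepsilon^{\theta-1}\|F\|_*^2.\tag{8}$$

We have two bounds on $\mathcal E_g$. The first is Cauchy–Schwarz:

$$|\mathcal E_g(F,w)|\le\|g\|_\infty\,\mathcal E_1(F,F)^{1/2}[w]\le\|g\|_\infty\|F\|\,[w].\tag{9}$$

The second holds for Lipschitz $g$. It is Proposition 4.2 applied to $gF$, for which $\overline{\nabla(gF)}=\overline F\,\nabla g+g\,\overline{\nabla F}$:

$$|\mathcal E_g(F,w)|\le\Big(\big(2\|g\|_\infty+\beta^{-1/2}\operatorname{Lip}g\big)\|F\|+\beta^{-1/2}\|g\|_\infty\big\|\overline{\nabla F}\big\|\Big)\|Aw\|.\tag{10}$$

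**The case $\theta=\alpha=1$.** Choose $w$ with $Aw=v$. By (6) and (10),

$$\|v\|^2=\mathcal E_1(v,w)=-\mathcal E_{\omega-1}(v,w)-\mathcal E_\omega(F,w)\le b\,(2+\beta^{-1/2})\|v\|^2+C\|F\|_*\|v\|.$$

For $\beta\le1/50$ we have $b(2+\beta^{-1/2})=(4\beta+2\sqrt\beta)e^{2\beta}<1/2$, and (8) follows.

**The case $\theta<\alpha$.** For $j\ge0$, let $E_j$ be the sum of the eigenspaces of $A$ with eigenvalue in $(4^{-j-1},4^{-j}]$. These spaces are orthogonal for both $\|\cdot\|$ and $[\cdot]$. They are trivial when $4^j>\kappa/\varepsilon$. For $w\in E_j$,

$$\|w\|\le2^{j+1}[w],\qquad\|Aw\|\le2^{-j}[w].\tag{11}$$

**Lemma 5.1.** *Let $b'=(10\beta+4\sqrt\beta)e^{2\beta}$. For $0\le k<j$, $u\in E_k$ and $w\in E_j$,*

$$|\mathcal E_\omega(u,w)|\le b'\,2^{-\alpha(j-k)}[u][w].$$

*Moreover, for every $j\ge0$ and $w\in E_j$,*

$$|\mathcal E_\omega(F,w)|\lesssim2^{-\alpha j}\|F\|_*[w].$$

*Proof.* For $r\in(0,1]$, define $\omega_r(x)=\min_{x'\in\mathcal X}\big(\omega(x')+br^{\alpha-1}|x-x'|\big)$. By (6),

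$$\|\omega-\omega_r\|_\infty\le br^\alpha,\qquad\operatorname{Lip}\omega_r\le br^{\alpha-1},\qquad\|\omega_r-1\|_\infty\le b.$$

Take $r=2^{k-j}$. Since $\mathcal E_1(u,w)=0$, we have $\mathcal E_\omega(u,w)=\mathcal E_{\omega-\omega_r}(u,w)+\mathcal E_{\omega_r-1}(u,w)$. Bound the first term by (9), and the second by (10) and (11). This gives

$$|\mathcal E_\omega(u,w)|\le\Big(br^\alpha+2r\big(2b+\beta^{-1/2}br^{\alpha-1}\big)\Big)[u][w]\le b\,(5+2\beta^{-1/2})\,r^\alpha[u][w],$$

which is the first claim. For the second, take $r=2^{-j}$. The same bounds give

$$|\mathcal E_{\omega-\omega_r}(F,w)|\lesssim r^\alpha\|F\|_*[w],\qquad|\mathcal E_{\omega_r}(F,w)|\lesssim r^{\alpha-1}\|F\|_*\,r\,[w].\qquad∎$$

Write $v=\sum_jv_j$ with $v_j\in E_j$. Set $z_j=2^{\theta j}v_j$ and $z=\sum_jz_j$, and test the equation against $w=\sum_j2^{\theta j}z_j$. By the symmetry of $\mathcal E_\omega$,

$$\mathcal E_\omega(v,w)=\mathcal E_\omega(z,z)+\sum_{k<j}\big(2^{\theta(j-k)}+2^{-\theta(j-k)}-2\big)\mathcal E_\omega(z_k,z_j).$$

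The first term is at least $e^{-2\beta}[z]^2$. For each $n\ge1$ we have $\sum_k[z_k][z_{k+n}]\le[z]^2$. By Lemma 5.1 and condition (1), the second term is therefore at most $\frac12e^{-2\beta}[z]^2$ in absolute value. Hence

$$\tfrac12e^{-2\beta}[z]^2\le|\mathcal E_\omega(F,w)|\lesssim\|F\|_*\sum_j2^{(\theta-\alpha)j}[z_j]\lesssim\|F\|_*[z].$$

So $[z]\lesssim\|F\|_*$. Finally, by (11),

$$\|v\|^2\le4\sum_j4^{(1-\theta)j}[z_j]^2\le4(\kappa/\varepsilon)^{1-\theta}[z]^2.$$

This proves (8), and with it Theorem 3.1. ∎

## 6 CONVERGENCE OF ε-SCALING

Each iterate is the *exact* solution of the regularized problem whose target is its current marginal. Since Theorem 2.1 holds for all targets, it applies to the iterates. We use it to show that the increase of the gap caused by cooling is paid for by the decrease caused by the iteration. This balance is reminiscent of the dissipation bounds of finite-time thermodynamics (Salamon & Berry, 1983).

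For a positive probability vector $m$, let $\psi^\varepsilon[m]$ be the solution of $(\mathrm D_\varepsilon)$ with target weights $m$. Let $H^\varepsilon(m)$ be the conditional entropy of the corresponding plan. By the envelope theorem, with gradients taken along the simplex,

$$\nabla\mathcal T^\varepsilon(m)=\psi^\varepsilon[m],\qquad\partial_\varepsilon\mathcal T^\varepsilon(m)=H^\varepsilon(m),\qquad\text{and so}\qquad\nabla H^\varepsilon(m)=\dot\psi^\varepsilon[m].\tag{12}$$

**Lemma 6.1.** *Let $\varepsilon\in(0,1]$, $\psi\in\mathbb R^N$ and $\nu=\nu^\varepsilon(\psi)$. Then*

$$\mathcal G^\varepsilon(\psi)\le\kappa\,\mathrm{KL}(\mu|\nu),\qquad|H^\varepsilon(\mu)-H^\varepsilon(\nu)|\lesssim L\,\varepsilon^{(\theta-1)/2}\,\mathrm{KL}(\mu|\nu)^{1/2}.$$

*Proof.* Let $m_s=(1-s)\nu+s\mu$ and $\chi(s)^2=\sum_i(\mu_i-\nu_i)^2/m_{s,i}$. Taylor's formula gives

$$\mathrm{KL}(\mu|\nu)=\int_0^1(1-s)\chi(s)^2\,\mathrm ds.$$

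Since $\psi=\psi^\varepsilon[\nu]$ up to a constant, it also gives

$$\mathcal G^\varepsilon(\psi)=\mathcal T^\varepsilon(\nu)+\langle\psi|\mu-\nu\rangle-\mathcal T^\varepsilon(\mu)=\int_0^1(1-s)\,\tau(s)\,\mathrm ds,\qquad\tau(s)=-\partial_s^2\mathcal T^\varepsilon(m_s).$$

Let $w=\partial_s\psi^\varepsilon[m_s]$. Differentiating the marginal constraint shows that

$$\tau(s)=-\langle w|\mu-\nu\rangle=\varepsilon^{-1}\int\mathrm{Var}_x(w)\,\mathrm d\rho.$$

By Cauchy–Schwarz and Lemma 4.1, $\tau\le\chi\,\mathrm{Var}_{m_s}(w)^{1/2}\le\chi\,(\kappa\tau)^{1/2}$. So $\tau\le\kappa\chi^2$, which proves the first bound.

By (12) and Theorem 2.1 applied to the target $m_s$,

$$|\partial_sH^\varepsilon(m_s)|\lesssim L\,\varepsilon^{(\theta-1)/2}\chi(s).$$

We have $2\min(s,1-s)\,m_{1/2}\le m_s\le2m_{1/2}$. The left inequality gives $\int_0^1\chi\le2\chi(1/2)$. The right one gives $\mathrm{KL}(\mu|\nu)\ge\chi(1/2)^2/4$. This proves the second bound. ∎

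**Proposition 6.2.** *Let $\varepsilon\in(0,1]$, $\eta\in[0,1/2]$ and $\varepsilon'=(1-\eta)\varepsilon$. For every $\psi\in\mathbb R^N$,*

$$\mathcal G^{\varepsilon'}(\mathcal S^\varepsilon\psi)\le(1-c\varepsilon)\,\mathcal G^\varepsilon(\psi)+CL^2\eta^2\varepsilon^\theta.$$

*Proof.* Write $\psi^+=\mathcal S^\varepsilon\psi$, $\nu=\nu^\varepsilon(\psi)$, $\nu^+=\nu^\varepsilon(\psi^+)$ and $J=\mathrm{KL}(\mu|\nu^+)$.

*Effect of the iteration.* We recall the standard computation. Let $q(x)=\sum_i\pi_{x,i}\mu_i/\nu_i$, where π is associated with ψ, so that $\int q\,\mathrm d\rho=1$. By Jensen's inequality,

$$\mathcal F^\varepsilon(\psi^+)-\mathcal F^\varepsilon(\psi)=\varepsilon\int\log q\,\mathrm d\rho-\varepsilon\,\mathrm{KL}(\mu|\nu)\le-\varepsilon\,\mathrm{KL}(\mu|\nu).$$

Also $\nu_i^+/\mu_i=\int q^{-1}\,(\pi_{x,i}/\nu_i)\,\mathrm d\rho$. Two more uses of Jensen's inequality give $J\le\int q\log q\,\mathrm d\rho\le\mathrm{KL}(\mu|\nu)$. Therefore

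$$\mathcal G^\varepsilon(\psi^+)+\varepsilon J\le\mathcal G^\varepsilon(\psi).\tag{13}$$

*Effect of cooling.* The function $s\mapsto\mathcal F^s(\psi^+)$ has derivative $H^\varepsilon(\nu^+)$ at $s=\varepsilon$. Its second derivative is $s^{-1}\int\mathrm{Var}_x(\log\pi)\,\mathrm d\rho$, with π associated with $(\psi^+,s)$. By (5) this is at most $L^2/s$. The function $s\mapsto\mathcal T^s(\mu)$ is convex, being a maximum of affine functions. Hence

$$\mathcal F^{\varepsilon'}(\psi^+)\le\mathcal F^\varepsilon(\psi^+)-\eta\varepsilon H^\varepsilon(\nu^+)+L^2\eta^2\varepsilon,\qquad\mathcal T^{\varepsilon'}(\mu)\ge\mathcal T^\varepsilon(\mu)-\eta\varepsilon H^\varepsilon(\mu).$$

Subtracting, and using Lemma 6.1 and Young's inequality, we get

$$\begin{aligned}\mathcal G^{\varepsilon'}(\psi^+)&\le\mathcal G^\varepsilon(\psi^+)+CL\eta\,\varepsilon^{(1+\theta)/2}\sqrt J+L^2\eta^2\varepsilon\\&\le\mathcal G^\varepsilon(\psi^+)+\frac\varepsilon2J+C'L^2\eta^2\varepsilon^\theta.\end{aligned}$$

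By Lemma 6.1 again, $\mathcal G^\varepsilon(\psi^+)+\varepsilon J\le(\kappa+1)J$. So

$$\mathcal G^\varepsilon(\psi^+)+\frac\varepsilon2J\le\Big(1-\frac\varepsilon{2(\kappa+1)}\Big)\big(\mathcal G^\varepsilon(\psi^+)+\varepsilon J\big),$$

and (13) concludes the proof. ∎

*Proof of Theorem 2.3.* Let $g_t=\mathcal G^{\varepsilon_t}(\psi^{(t)})$. We will use that

$$\mathcal G^{\varepsilon'}\le\mathcal G^\varepsilon+\varepsilon\log N\quad\text{for }0\le\varepsilon'\le\varepsilon.\tag{14}$$

This holds because $\mathcal F^{\varepsilon'}\le\mathcal F^\varepsilon$ and $\mathcal T^{\varepsilon'}\ge\mathcal T^\varepsilon-\varepsilon\log N$.

We first bound $g_1$. By (2), $\psi_i^{(1)}=\Psi(y_i)-\log\mu_i$ for a function Ψ with $\nabla\Psi\in\mathcal X$. For each $x\in\mathcal X$, the numbers $\langle x|y_i\rangle-\Psi(y_i)$ thus differ from each other by at most $1$. It follows that

$$\mathcal F^1(\psi^{(1)})\le\int\langle x|y\rangle\,\mathrm d(\rho\otimes\mu)+H(\rho\otimes\mu)+1\le\mathcal T^1(\mu)+1.$$

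By (14), $g_1\le L$.

The assumption on $K$ gives $\varepsilon_K\le\eta^2$. So for $0\le t<K$,

$$\sum_{t<s<K}\varepsilon_s=\frac{\varepsilon_{t+1}-\varepsilon_K}\eta\ge\frac{\varepsilon_t}{2\eta}-1.$$

Iterating Proposition 6.2 then yields

$$g_K\lesssim L\,e^{-c/(2\eta)}+L^2\eta^2\sum_{t\ge1}\varepsilon_t^\theta\,e^{-c\varepsilon_t/(2\eta)}.$$

We have $\eta\varepsilon_t=\varepsilon_t-\varepsilon_{t+1}$, and $s\mapsto s^{\theta-1}e^{-cs/(2\eta)}$ is decreasing. Hence

$$\eta\sum_t\varepsilon_t^\theta e^{-c\varepsilon_t/(2\eta)}\le\int_0^\infty s^{\theta-1}e^{-cs/(2\eta)}\,\mathrm ds\lesssim\eta^\theta.$$

Thus $g_K\lesssim L^2\eta^{1+\theta}$. By (14), $\mathcal G^0(\psi^{(K)})\le g_K+\eta^2\log N$, which proves the first claim. For $K\ge9$, the value $\eta=2\log K/K$ lies in $[1/K,1/2]$ and so satisfies the hypotheses. ∎

## 7 TIGHTNESS

Each map $\mathcal S^\varepsilon$ preserves order and commutes with the addition of constants. It is therefore non-expansive for $\|\cdot\|_\infty$. By induction, every schedule satisfies

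$$\|\psi^{(K)}-\psi^{(0)}\|_\infty\le\sum_{t<K}\varepsilon_t\Big\|\log\frac{\nu^{\varepsilon_t}(\psi^{(0)})}\mu\Big\|_\infty.\tag{15}$$

In this section, $c$ and $C$ denote absolute constants unless stated otherwise.

### 7.1 Proof of Theorem 2.4(a)

Let $N=3n$ with $n=\lceil C_0\sqrt K\rceil$, where $C_0$ is large. Place atoms of mass $1/N$ at the points $(k+l/6)/n$, for $0\le k<n$ and $l\in\{2,3,4\}$. In increasing order, the spacings $\ell_i=y_{i+1}-y_i$ repeat the pattern $(1,1,4)/(2N)$.

By (2), $\psi^{(K)}_i=\Psi(y_i)$ up to a constant, where

$$\Psi(y)=\varepsilon\log\int e^{(xy-\phi(x))/\varepsilon}\,\mathrm d\rho(x)$$

and ϕ is convex. The function Ψ is strictly convex with $0<\Psi'<1$. The Laguerre cells are thus intervals with endpoints $x_i=(\Psi(y_{i+1})-\Psi(y_i))/\ell_i$.

Let $x_i^*$ be the quantile of ρ of order $i/N$. The function $\mathcal F^0$ equals a constant plus $\sum_i\ell_if_i(x_i)$, where $f_i''=\rho\ge1/2$ and $f_i'(x_i^*)=0$. Hence

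$$\mathcal G^0(\psi^{(K)})\ge\frac14\sum_{i<N}\ell_i(x_i-x_i^*)^2.\tag{16}$$

*Large regularization.* The numbers $\varepsilon\Psi''$ and $\varepsilon^2\Psi'''$ are the second and third central moments of a log-concave law. So $|\Psi'''|\le C\varepsilon^{-1/2}(\Psi'')^{3/2}$. Equivalently, $(\Psi'')^{-1/2}$ is $C\varepsilon^{-1/2}$-Lipschitz.

Let $y_i$ be the middle atom of any triple but the last. By the mean value theorem for divided differences, there are $\xi,\xi'$ with $|\xi-\xi'|\le3/N$ and

$$x_i-x_{i-1}=\frac{\Psi''(\xi)}{2N},\qquad x_{i+1}-x_i=\frac{5\Psi''(\xi')}{4N}.$$

The optimal cells have decreasing lengths, all in $[2/(3N),2/N]$. Suppose that $x_{i-1},x_i,x_{i+1}$ are all within $1/(100N)$ of their optimal values. Then $\Psi''(\xi)\le5$ and $\Psi''(\xi')\le\Psi''(\xi)/2$. This contradicts the Lipschitz bound as soon as $\varepsilon\ge C_1/N^2$, for a large absolute constant $C_1$.

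For such ε, each of these $n-1$ triples contributes at least $c/N^3$ to (16). So $\mathcal G^0(\psi^{(K)})\ge c/N^2$.

*Small regularization.* Let $\varepsilon<C_1/N^2$. At $\psi^{(0)}$, the weight $\pi_{x,i}$ is proportional to $e^{-(x-y_i)^2/(2\varepsilon)}$. The atoms are $1/(2N)$-separated, and every $x\in[0,1]$ is within $1/N$ of one of them. Hence $\pi_{x,i}\ge c$ when $|x-y_i|\le1/(8N)$, and $\pi_{x,i}\le e^{-cN^2(x-y_i)^2}$ when $|x-y_i|\ge2/N$.

It follows that $c\le\nu_i^\varepsilon(\psi^{(0)})/\mu_i\le C$. By (15), $\|\psi^{(K)}-\psi^{(0)}\|_\infty\le CK/N^2\le C/C_0^2$. Therefore

$$\sum_i\ell_ix_i=\psi^{(K)}_N-\psi^{(K)}_1=\frac12+O(1/C_0),\qquad\sum_i\ell_ix_i^*=\int x\,\mathrm d\rho+O(1/N)=\frac7{12}+O(1/C_0).$$

For $C_0$ large, (16) and Cauchy–Schwarz give $\mathcal G^0(\psi^{(K)})\ge c$. ∎

### 7.2 Proof of Theorem 2.4(b)

We give the source a ripple that creates a large-scale mass imbalance between the Voronoi cells. The ripple is invisible at large ε, and the iterations at small ε are too slow to correct the imbalance.

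We work in the unit disk, with polar coordinates $(r,u)$. Rescaling to diameter $1$ only changes the constants. Let $N\ge3$, and let μ be uniform on the points of the unit circle with angles $u_j=2\pi j/N$. Then $\psi^{(0)}$ is constant, and we may take it to be $0$. Let

$$\rho=\frac1\pi\Big(1+\sigma N^{-\alpha}(2r-1)_+\cos((N+1)u)\Big).$$

The perturbation is bounded by $\sigma N^{-\alpha}$ and is $C\sigma N^{1-\alpha}$-Lipschitz. So Assumption 1 holds with constant $U$, for some $\sigma\in(0,1/2]$ that depends only on β.

At $\psi=0$ we have $\pi_{x,j}=p_{r/\varepsilon}(u-u_j)$, where

$$p_s(u)=\frac{e^{s\cos u}}{\sum_ke^{s\cos(u-u_k)}}.$$

The function $p_s$ is even, and $(N+1)u_j\equiv u_j$ modulo $2\pi$. Therefore

$$N\nu_j^\varepsilon(0)-1=2\sigma N^{-\alpha}\cos u_j\int_{1/2}^1(2r-1)\,\Gamma(r/\varepsilon)\,r\,\mathrm dr,\qquad\Gamma(s)=\frac N{2\pi}\int_{-\pi}^\pi p_s(u)\cos((N+1)u)\,\mathrm du.\tag{17}$$

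**Lemma 7.1.** *For all $s>0$, we have $|\Gamma(s)|\le CsN^{-3}$.*

*Proof.* The translates $p_s(\cdot-u_j)$ sum to $1$ and have the same $N$-th Fourier coefficient. This coefficient therefore vanishes, and

$$\Gamma(s)=\frac N{2\pi}\int_{-\pi}^\pi p_s(u)\,(e^{\mathrm iu}-1)\,e^{\mathrm iNu}\,\mathrm du.\tag{18}$$

*Case $s\ge N^2$.* The denominator of $p_s$ is at least $e^{s\cos(\pi/N)}$. So $p_s(u)\le e^{-csu^2}$ for $2\pi/N\le|u|\le\pi$. Hence

$$|\Gamma(s)|\le N\int p_s(u)|u|\,\mathrm du\le C/N\le CsN^{-3}.$$

*Case $1\le s\le N^2$.* Let $f(u)=e^{s(\cos u-1)}$. For $0\le k\le3$ and $|u|\le\pi$, we have $|f^{(k)}(u)|\le Cs^{k/2}e^{-csu^2}$. The points $u_j$ have spacing at most $2\pi/\sqrt s$. So $Z=\sum_jf(\cdot-u_j)$ satisfies $Z\ge cN/\sqrt s$ and $|Z^{(k)}|\le Cs^{k/2}N/\sqrt s$. Since $p_s=f/Z$,

$$N|p_s^{(k)}(u)|\le Cs^{(k+1)/2}e^{-csu^2}.$$

The third derivative of $Np_s(u)(e^{\mathrm iu}-1)$ thus has $\mathrm L^1$ norm at most $Cs$. Three integrations by parts in (18) give the claim.

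*Case $s\le1$.* Here $|Np_s'''|\le Cs$. Integrate by parts three times in the definition of Γ. ∎

By (15), (17) and Lemma 7.1, every schedule satisfies

$$\|\psi^{(K)}\|_\infty\le C\sigma KN^{-3-\alpha}.\tag{19}$$

We now show that potentials this small are far from optimal. At $\varepsilon=0$, the function $p_s$ is replaced by the indicator of $[-\pi/N,\pi/N]$. The factor Γ becomes $-N\sin(\pi/N)/(\pi(N+1))$. So (17) gives

$$\partial_j\mathcal F^0(0)=\mu_j-\nu_j^0(0)=\frac aN\cos u_j,\qquad c\sigma N^{-1-\alpha}\le a\le C\sigma N^{-1-\alpha}.$$

By convexity, $\mathcal F^0(\psi)\ge\mathcal F^0(0)-a\|\psi\|_\infty$ for all ψ.

Next, let $\varphi(x)=\max_j\langle x|y_j\rangle$, and test with $\psi_j=-h\cos u_j$ for $h>0$. Then $\psi^{c,0}(x)=\varphi(x+he_1)$, and

$$\mathcal F^0(\psi)-\mathcal F^0(0)=-\frac{ah}2+\int\big(\varphi(x+he_1)-\varphi(x)-h\,\partial_1\varphi(x)\big)\,\mathrm d\rho(x).$$

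On each horizontal line, $\partial_1\varphi$ is non-decreasing with total variation at most $2$. The last integral is therefore at most $Ch^2$. Optimizing in $h$ gives $\min\mathcal F^0\le\mathcal F^0(0)-ca^2$. Hence

$$\mathcal G^0(\psi^{(K)})\ge ca^2-a\|\psi^{(K)}\|_\infty.$$

Take $N=\lceil C_0\sqrt K\rceil$ with $C_0$ large. By (19), the last term is then at most $ca^2/2$. We conclude that $\mathcal G^0(\psi^{(K)})\ge c\sigma^2K^{-1-\alpha}$. ∎
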